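# Outer Approximations with a Bounded Number of Constraints for Nonconvex Semi-Infinite Programs under a Strong Second Order Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a constraint dropping scheme for nonconvex semi-infinite programs whose finite subproblems are solved only to approximate stationarity. Under the hypotheses of the Gonzaga–Polak convergence theorem, all accumulation points are feasible Fritz John points, while the number of constraints obeys a prescribed cap that may tend to infinity arbitrarily slowly.

Suppose that the iterates are bounded, that they are nearly feasible approximate Fritz John points of their subproblems, and that the largest violation is found to within a constant factor. Then the number of constraints stays bounded if the accumulation points satisfy the Mangasarian–Fromovitz condition and a strong second order condition for the ordinary Lagrangian. Some curvature condition is necessary. If instead the stationary points are nondegenerate, a fixed budget gives a limiting error that is exponentially small in the budget, and this order cannot be improved in general.

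## 1. Introduction

Outer approximations algorithms go back to Cheney and Goldstein [1], Kelley [2], and Blankenship and Falk [3]. They attack the problem

$$P:\quad \min\{f(x)\mid \phi(x,\omega)\le 0,\ \omega\in\Omega\},\qquad x\in\mathbb R^n, \tag{1}$$

through subproblems $P_{\Omega_i}$ in which $\Omega$ is replaced by a finite subset $\Omega_i$. Each iteration produces a new constraint, so the subproblems grow unless old constraints are discarded.

The early dropping rules of Topkis [4] and of Eaves and Zangwill [5] need exact solutions of the subproblems. Mayne, Polak and Trahan [6] admitted approximate computations. Gonzaga and Polak [7, Theorem 3] then gave a scheme for which approximate stationary points of the subproblems suffice, and for which every accumulation point of the whole sequence is stationary for $P$. The theory is developed further in [8] and, with random search, in [9]. However, the theorem in [7] says nothing about the size of $\Omega_i$. A constraint whose violation at iteration $j$ exceeds a threshold $\bar\varepsilon_j$ is kept forever, and these thresholds tend to zero.

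The bounds on the size of the subproblems that are known to us come from two sources. The first is convexity. Following Topkis, one keeps only the constraints with positive multipliers [10, 11, 12]. For instance, Oustry and Cerulli [12] obtain bounded memory and an $O(1/i)$ rate for a strongly convex cost, linear constraints, exactly solved subproblems and inexact maximization over $\Omega$. The second source is a change of the subproblem. Bundle methods [13], and the recent method of Bigi and Tomassini [14] that discards inactive constraints, add a proximal term. Other recent methods for nonconvex problems [15, 16] reduce the number of iterations but let the discretization grow.

This paper keeps the subproblems $P_{\Omega_i}$ unchanged and allows the solver to return any approximate stationary point. The costs need not be monotone, and the iterates may move between distant regions indefinitely. We construct one scheme and establish the following.

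1. The conclusion of [7, Theorem 3] holds, under the same hypotheses, with a budget that is fixed in advance and tends to infinity as slowly as desired (Theorem 1).
2. Under the boundedness and accuracy requirements of Assumption 3 below, the number of constraints and of stored records is **bounded** if the accumulation points satisfy a constraint qualification and a strong second order condition (Theorem 2). We assume no convexity, uniqueness of multipliers, strict complementarity, or differentiability in $\omega$. This is our main result.
3. If, at a global solution, every Lagrangian has negative curvature along one common critical direction, then subproblems of bounded size cannot approach the optimal value, however they are chosen (Theorem 3).
4. Under Assumption 3, if the stationary points are nondegenerate, a constant budget $M$ gives a limiting error $O(e^{-cM})$ (Theorem 4). On an example this matches the lower bound of Theorem 3, up to the constants. At a limit satisfying both kinds of regularity, geometric tolerances give linear convergence with bounded memory (Theorem 5).

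Several ingredients are borrowed. Packing arguments for cutting set methods appear in [17], and retaining the support of a multiplier is Topkis's idea. Thinning a list by proximity is familiar from incremental clustering [18]. Lemma 1 is a form of uniform quadratic growth, and the parabolic curves of Section 4 are standard in second order optimality theory; see [19] for both.

## 2. A Scheme with a Prescribed Budget

Let $\Omega$ be a nonempty compact metric space. Let $f$, $\nabla f$, $\phi$ and $\nabla\phi$ be continuous, where all derivatives are taken in $x$. Several semi-infinite constraints are combined by a disjoint union of their index sets. Ordinary inequalities become isolated points of $\Omega$, which we place in a finite set $\Omega_0$ that is never dropped. Thus (1) includes the problems of [7]. We write $B(z,r)$ for the closed ball, and put

$$\psi_S(x)=\max\{0;\ \phi(x,\omega),\ \omega\in S\},\qquad \psi=\psi_\Omega .$$

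A *multiplier* $\mu$ consists of weights $\mu^0,\dots,\mu^{n+1}\ge0$ with sum one, and points $\sigma^1,\dots,\sigma^{n+1}\in\Omega$. Its *support* is $\{\sigma^k\mid k\ge 1,\ \mu^k>0\}$. Let

$$L_\mu(x)=\mu^0f(x)+\sum_{k\ge1}\mu^k\phi(x,\sigma^k),\qquad e_\mu(x)=\sum_{k\ge1}\mu^k|\phi(x,\sigma^k)| .$$

**Definition.** A multiplier $\mu$ is a *$\beta$-certificate at $x$* if $\|\nabla L_\mu(x)\|^2\le\beta$ and $e_\mu(x)\le\beta$. The set of feasible points that have a $0$-certificate is denoted by $\Delta$.

By Carathéodory's theorem, $\Delta$ is the set of feasible Fritz John points, as in [7]. The multipliers form a compact space. If $x_k\to x$ and $\beta_k\to0$, any sequence of $\beta_k$-certificates at $x_k$ therefore has accumulation points, and each of these is a $0$-certificate at $x$. We call this the *closedness property*. In particular, $\Delta$ is closed.

The algorithm maintains two lists of past iterations. The list $D_i$ remembers the deepest cuts. The list $R_i$ remembers the latest visits to different regions.

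**Algorithm Model**

*Parameters:* Nonincreasing tolerances $\beta_i\ge0$ with $\beta_i\to0$, and nondecreasing integer caps $\bar M_i\ge1$.

*Step 0:* Set $i=1$, $D_1=R_1=\emptyset$ and $M_1=W_1=1$.

*Step 1:* Set $\Omega_i=\Omega_0\cup\{\omega_j\mid j\in D_i\cup R_i\}\cup\bigcup_{j\in R_i}T_j$.

*Step 2:* Obtain an approximate stationary point $x_i$ of $P_{\Omega_i}$, and a set $T_i\subset\Omega_i$ with $|T_i|\le n+1$.

*Step 3:* Obtain $\omega_i\in\Omega$, and set $v_i=\max\{0,\phi(x_i,\omega_i)\}$.

*Step 4:* Apply the scheme below, increase $i$ by one, and return to Step 1.

**Constraint Construction Scheme**

(a) Define the score $s_i$ and the weight $w_i$ by

$$s_i=\begin{cases}\min\{v_i,\ (1+\|x_i\|)^{-1}\}&\text{if } v_i>2\beta_i,\\ 0&\text{otherwise,}\end{cases}\qquad w_i=\begin{cases}s_i^2&\text{if } s_i^5>\beta_i,\\ 0&\text{otherwise.}\end{cases}$$

(b) Set $W_{i+1}=W_i+w_i$ and $M_{i+1}=\min\{\bar M_{i+1},\lfloor W_{i+1}\rfloor\}$.

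(c) Form $D_i\cup\{i\}$. If it has more than $M_{i+1}$ elements, delete one of least score. The result is $D_{i+1}$.

(d) Form $R_i\cup\{i\}$. If it has more than $M_{i+1}$ elements, find a pair $j<k$ in it minimizing $\|x_j-x_k\|$, and delete $j$. The result is $R_{i+1}$.

Ties are broken arbitrarily. The budget $M_i$ is nondecreasing, so each list has at most $M_i$ elements. Hence

$$|\Omega_i|\le|\Omega_0|+(n+3)M_i\le|\Omega_0|+(n+3)\bar M_i\quad\text{for all } i. \tag{2}$$

Iterations that belong to neither list need not be stored. Monotonicity of the tolerances is no restriction, since a null sequence can be replaced by its tail suprema.

We consider two ways of making Steps 2 and 3 precise. The first consists of the hypotheses of [7, Theorem 3], and leaves $T_i$ arbitrary.

**Assumption 1.** We have $\psi(x_i)-v_i\to0$ and $\theta^i_{\Omega_i}(x_i)\ge-\beta_i$, where the optimality functions $\theta^i_S$ have the following property. Each $\hat x\notin\Delta$ admits a neighborhood $U$ and numbers $\alpha>0$, $\delta\in(0,1)$ and $N$ such that $\theta^i_S\le-\alpha$ on $U$ whenever $i\ge N$, $S\supset\Omega_0$ is finite, and $\psi_S(\hat x)\ge\delta\psi(\hat x)$.

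**Assumption 2.**

(i) $\psi_{\Omega_i}(x_i)\le\beta_i$, and $T_i$ is the support of a $\beta_i$-certificate $\mu_i$ at $x_i$.

(ii) If $\{x_i\}$ has an infeasible accumulation point, then it has a bounded subsequence along which $v_i\not\to0$.

Part (i) is an ordinary stopping test. By duality, the Pironneau–Polak optimality function [20] satisfies

$$-\theta_S(x)=\min\Big\{\psi_S(x)-\sum_{\omega\in S}\mu^\omega\phi(x,\omega)+\tfrac12\Big\|\mu^0\nabla f(x)+\sum_{\omega\in S}\mu^\omega\nabla\phi(x,\omega)\Big\|^2\Big\}, \tag{3}$$

where the weights range over the unit simplex. If $\theta_S(x)\ge-\beta/2$ and $\psi_S(x)\le\beta/2$, the minimizing weights satisfy both inequalities of a $\beta$-certificate. Now minimize $\sum\mu^\omega|\phi(x,\omega)|$ while keeping the combined gradient fixed. A basic optimal solution of this linear program has at most $n+1$ positive weights.

Part (ii) is much weaker than $\psi(x_i)-v_i\to0$. It holds almost surely if $\omega_i$ is a single sample, independent of $x_i$ and of the past, from a fixed distribution of full support. To see this, cover the infeasible set by countably many balls $U$, each with a nonempty open set $V\subset\Omega$ such that $\inf_{U\times V}\phi>0$. By the conditional Borel–Cantelli lemma, infinitely many visits to $U$ almost surely include infinitely many with $\omega_i\in V$.

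Call a set $J$ of iterations a *chain* if $\omega_j\in\Omega_i$ for all $j<i$ in $J$. For $\varepsilon>0$ let $I_\varepsilon=\{i\mid s_i\ge\varepsilon\}$.

**Proposition 1.** *If every chain in $I_\varepsilon$ has at most $N$ elements, then at most $N$ indices $i\in I_\varepsilon$ satisfy $M_i\ge N$.*

*Proof.* A deleted index never returns to a list, so $D_i\cup\{i\}$ is always a chain. Once $M_i\ge N$, a deletion in (c) takes place only from a chain with more than $N$ elements. That chain is not contained in $I_\varepsilon$, so the deleted index has score below $\varepsilon$. Thus the indices $i\in I_\varepsilon$ with $M_i\ge N$ are never deleted in (c), and they form a chain. ∎

**Theorem 1.** *Suppose that $\bar M_i\to\infty$ and that Assumption 1 or Assumption 2 holds. Then the sets $\Omega_i$ satisfy (2), and all accumulation points of $\{x_i\}$ belong to $\Delta$.*

*Proof.* We first show that $s_i\to0$. If $\sum w_i<\infty$, this follows from $s_i\le\max\{w_i^{1/2},\beta_i^{1/5}\}$. Otherwise $M_i\to\infty$, and by Proposition 1 it suffices to bound the length of the chains in each $I_\varepsilon$.

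For $i\in I_\varepsilon$, the point $x_i$ lies in the compact set $X_\varepsilon=\{x\mid\psi(x)\ge\varepsilon,\ \|x\|\le1/\varepsilon\}$. We claim that each $\hat x\in X_\varepsilon$ has a neighborhood $U$ and an integer $N$ such that no chain in $I_\varepsilon$ contains indices $N\le j<i$ with $x_j,x_i\in U$. A finite subcover then gives the required bound.

Under Assumption 1, take $\alpha$ and $\delta$ for $\hat x$. The functions $\phi(\cdot,\omega)$ are equicontinuous at $\hat x$, and $\psi(x_j)-v_j\to0$. Hence, for $U$ small and $N$ large, such a pair of indices would satisfy

$$\psi_{\Omega_i}(\hat x)\ge\phi(\hat x,\omega_j)\ge\delta\psi(\hat x).$$

This gives $\theta^i_{\Omega_i}(x_i)\le-\alpha<-\beta_i$, a contradiction.

Under Assumption 2, whenever $j<i$, $s_j>0$ and $\omega_j\in\Omega_i$, we have

$$\phi(x_j,\omega_j)-\phi(x_i,\omega_j)\ge v_j-\beta_j\ge s_j/2. \tag{4}$$

So it suffices to choose $U$ on which every $\phi(\cdot,\omega)$ has oscillation below $\varepsilon/2$. This proves the claim, and $s_i\to0$.

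It follows that $v_i\to0$ along every bounded subsequence of $\{x_i\}$. Under either assumption, every accumulation point $\hat x$ is therefore feasible. Under Assumption 2, the closedness property gives $\hat x\in\Delta$. Under Assumption 1, the condition $\psi_S(\hat x)\ge\delta\psi(\hat x)=0$ holds for all $S$. Thus $\hat x\notin\Delta$ would give $-\beta_i\le-\alpha$ infinitely often, which is impossible. ∎

## 3. Boundedness of the Number of Constraints

We now show that, near sufficiently regular minimizers, the budget stops growing by itself.

**Assumption 3.** Assumption 2(i) holds, the iterates lie in a compact set $X$, and there is a $\kappa\in(0,1]$ such that $v_i\ge\kappa\psi(x_i)-\beta_i$ for all $i$.

This implies Assumption 2. The algorithm need not know $X$ or $\kappa$. Let $\ell>0$ be a common Lipschitz constant of the functions $\phi(\cdot,\omega)$ on $X$.

**Proposition 2.** *Under Assumption 3 the following hold, with $C_0$ and $N(\varepsilon)$ depending only on the problem, $X$ and $\kappa$.*

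*(i) $\psi(x_i)\le C_0(s_i+\beta_i)$ for all $i$, and $\psi(x_i)+\beta_i\le C_0s_i$ if $s_i>0$.*

*(ii) Every chain in $I_\varepsilon$ has at most $N(\varepsilon)<\infty$ elements.*

*(iii) For each closed $Y\subset X$ and each $r>0$ there is an $\eta>0$ with this property: any $x\in Y$ that has an $\eta$-certificate and satisfies $\psi(x)\le\eta$ is at distance less than $r$ from a point of $\Delta\cap Y$.*

*Proof.* If $s_i=0$, then $\psi(x_i)\le3\beta_i/\kappa$. If $s_i>0$, then $\psi(x_i)+\beta_i\le2v_i/\kappa$, and $v_i/s_i$ is bounded because $X$ is compact. This proves (i). By (4), the iterates of a chain in $I_\varepsilon$ are at least $\varepsilon/(2\ell)$ apart, which gives (ii). Part (iii) follows from the compactness of $Y$ and the closedness property. ∎

We say that the data are *$C^2$ near $z$* if $\nabla^2f(x)$ and $\nabla^2\phi(x,\omega)$ exist and are jointly continuous for $x$ near $z$ and $\omega\in\Omega$.

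**Definition.** A point $z\in\Delta$ is *firm* if the data are $C^2$ near $z$, and every $0$-certificate $\mu$ at $z$ satisfies $\mu^0>0$ and

$$\langle d,\nabla^2L_\mu(z)d\rangle>0$$

for all $d\ne0$ such that $\langle\nabla\phi(z,\sigma),d\rangle=0$ for each $\sigma$ in the support of $\mu$.

The requirement $\mu^0>0$ is the Mangasarian–Fromovitz condition. The other is the strong second order sufficient condition of nonlinear programming, with the indices $\sigma^k$ held fixed. Infinitely many constraints may be active at $z$.

**Lemma 1.** *Let $z$ be firm. There exist $r\in(0,1]$ and $c,K>0$ such that, if $x,y\in B(z,r)$, $\beta\le r$, and $\mu$ is a $\beta$-certificate at $x$ with support $T$, then*

$$f(y)-f(x)+K\big(\psi_T(y)+\beta\big)\ge c\big(\|y-x\|^2+e_\mu(y)\big). \tag{5}$$

*Moreover, $\Delta\cap B(z,r)=\{z\}$.*

*Proof.* Consider the compact set of pairs $(\mu,d)$ in which $\mu$ is a $0$-certificate at $z$ and $\|d\|=1$. On the closed subset where $\langle d,\nabla^2L_\mu(z)d\rangle\le0$, the continuous function $\sum_k\mu^k|\langle\nabla\phi(z,\sigma^k),d\rangle|$ is positive. Hence, for some $\rho>0$, the first function plus $\rho$ times the second is positive on the whole set.

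By the closedness property and uniform continuity, there are then $c\in(0,\frac12]$ and $0<r\le\min\{1,1/(2\rho)\}$ such that every $\mu$ as in the statement satisfies $\mu^0\ge c$ and

$$\langle d,\nabla^2L_\mu(z^0)d\rangle+\rho\sum_{k\ge1}\mu^k|\langle\nabla\phi(z^k,\sigma^k),d\rangle|\ge4c \tag{6}$$

for all unit vectors $d$ and all $z^0,\dots,z^{n+1}\in B(z,r)$.

Write $y-x=td$ with $\|d\|=1$ and $0\le t\le2r$. Choose points $z^k$ on the segment $[x,y]$ such that

$$L_\mu(y)-L_\mu(x)=t\langle\nabla L_\mu(x),d\rangle+\tfrac12t^2\langle d,\nabla^2L_\mu(z^0)d\rangle,$$

$$\phi(y,\sigma^k)-\phi(x,\sigma^k)=t\langle\nabla\phi(z^k,\sigma^k),d\rangle\qquad(k\ge1).$$

Since $\rho t\le1$ and $e_\mu(x)\le\beta$, inequality (6) yields

$$L_\mu(y)-L_\mu(x)\ge-t\sqrt\beta+2ct^2-\tfrac12\big(e_\mu(y)+\beta\big).$$

On the other hand, the identity $\phi=2\max\{0,\phi\}-|\phi|$ gives

$$L_\mu(y)-L_\mu(x)\le\mu^0\big(f(y)-f(x)\big)+2\psi_T(y)-e_\mu(y)+\beta .$$

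Combining these bounds with $t\sqrt\beta\le ct^2+\beta/(4c)$, we obtain

$$\mu^0\big(f(y)-f(x)\big)+2\psi_T(y)+\Big(\frac32+\frac1{4c}\Big)\beta\ge ct^2+\tfrac12e_\mu(y).$$

Division by $\mu^0\in[c,1]$ gives (5).

Finally, if $y\in\Delta\cap B(z,r)$, apply (5) with $\beta=0$ to the pairs $(z,y)$ and $(y,z)$ and add. This gives $y=z$. ∎

**Theorem 2.** *Let $X$ be compact, let $Y\subset X$ be closed, and suppose that every point of $\Delta\cap Y$ is firm. There is an integer $M^*$, depending only on the problem, $X$, $Y$ and $\kappa$, with the following property. If a run satisfies Assumption 3, has all its accumulation points in $Y$, and has $\sup_i\bar M_i\ge M^*$, then*

$$\sup_iM_i<\infty,\qquad\sup_i|\Omega_i|<\infty,$$

*and all its accumulation points belong to $\Delta$.*

Two special cases are of interest. First, let $\bar M_i\to\infty$ and take for $Y$ the set of accumulation points. Under Assumption 3, the algorithm of Theorem 1 then has bounded memory whenever these points are firm, with no knowledge of $M^*$. Second, if all points of $\Delta\cap X$ are firm, every sufficiently large constant cap suffices. In neither case must the $\beta_i$ be summable.

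*Proof.* It is enough to show that $\sum w_i<\infty$. Indeed, $M_i\le W_i$ is then bounded and $s_i\to0$, so the last paragraph of the proof of Theorem 1 applies.

(i) *Localization.* By Lemma 1, the compact set $\Delta\cap Y$ is finite. Choose $r$ so that Lemma 1 holds at each of its points and these points are more than $3r$ apart. Take $\eta$ from Proposition 2(iii). Choose $M^*\ge N(\eta/C_0)$ so large that any $M^*+1$ points of $X$ include two at distance at most $r$.

Suppose that $\sum w_i=\infty$. Then $M_i\ge M^*$ for all large $i$. By Propositions 1 and 2, the set $I_{\eta/C_0}$ is finite and $\limsup\psi(x_i)\le\eta$. Each accumulation point lies in $Y$ and has a $0$-certificate, so it is at distance less than $r$ from $\Delta\cap Y$. Hence there is an $i_0$ such that, for $i\ge i_0$, we have $M_i\ge M^*$, $\beta_i\le r$, and $x_i\in B(z,r)$ for some $z\in\Delta\cap Y$.

The weights of the visits to one of these balls must have infinite sum. Let $z$ be its center, and let $i_1<i_2<\cdots$ be all the times, from $i_0$ on, at which it is visited.

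(ii) *The last visit is remembered.* We claim that $i_k\in R_{i_{k+1}}$. Otherwise rule (d) deleted $i_k$ from a set with more than $M^*$ elements. There would then be a $j$ with $i_k<j<i_{k+1}$ and $\|x_j-x_{i_k}\|\le r$. The point $x_j$ lies in one of the balls, and by their separation this ball is $B(z,r)$. This contradicts the definition of $i_{k+1}$. Therefore

$$T_{i_k}\cup\{\omega_{i_k}\}\subset\Omega_{i_{k+1}}. \tag{7}$$

(iii) *Progress between visits.* Put $y_k=x_{i_k}$, $u_k=s_{i_k}$, $b_k=\beta_{i_k}$ and $\gamma_k=f(z)-f(y_k)$. Apply (5) to the pairs $(x,y)=(y_k,z)$, $(z,y_k)$ and $(y_k,y_{k+1})$. For the last pair, (7) gives $\psi_{T_{i_k}}(y_{k+1})\le b_k$. We obtain

$$c\|y_k-z\|^2-Kb_k\le\gamma_k\le K\psi(y_k), \tag{8}$$

$$\gamma_k-\gamma_{k+1}+2Kb_k\ge c\big(\|y_{k+1}-y_k\|^2+e_{\mu_{i_k}}(y_{k+1})\big). \tag{9}$$

By (4) and (7), $\|y_{k+1}-y_k\|\ge u_k/(2\ell)$. Together with Proposition 2(i), this gives constants $a,K_1>0$ such that

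$$-K_1b_k\le\gamma_k\le K_1(u_k+b_k),\qquad\gamma_{k+1}\le\gamma_k-2au_k^2+K_1b_k. \tag{10}$$

(iv) *Summation.* If $au_k^2\ge K_1b_k$, then $\gamma_{k+1}\le\gamma_k-au_k^2$. Otherwise

$$\gamma_{k+1}\le K_1(u_k+2b_k)\le K_2\sqrt{b_k},\qquad\text{where } K_2=K_1\big(\sqrt{K_1/a}+2\big).$$

For $k\ge2$ define $G_k=\max\{\gamma_k,K_2\sqrt{b_{k-1}}\}\ge0$. In both cases

$$G_{k+1}\le\max\{\gamma_k-au_k^2,\ K_2\sqrt{b_k}\}\le G_k. \tag{11}$$

If $w_{i_k}>0$, then $w_{i_k}=u_k^2>b_k^{2/5}$. For large $k$, (10) then gives

$$\gamma_k-au_k^2\ge\gamma_{k+1}+au_k^2-K_1b_k\ge ab_k^{2/5}-2K_1b_k\ge K_2\sqrt{b_k}.$$

Hence (11) implies $G_{k+1}\le G_k-aw_{i_k}$ for all large $k$. Since $G_k\ge0$, we conclude that $\sum_kw_{i_k}<\infty$, contrary to the choice of $z$. ∎

## 4. Problems for Which No Bounded Budget Suffices

Let $\operatorname{val}(S)$ denote the infimum of $P_S$. The next result does not depend on how $S$ is selected.

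**Theorem 3.** *Let $z$ be a global solution of $P$, let the data be $C^2$ near $z$, and put $A=\{\omega\mid\phi(z,\omega)=0\}$. Suppose that some $d$ satisfies*

$$\langle\nabla f(z),d\rangle\le0,\qquad\langle\nabla\phi(z,\omega),d\rangle\le0\quad(\omega\in A), \tag{12}$$

*and that $\langle d,\nabla^2L_\mu(z)d\rangle<0$ for every $0$-certificate $\mu$ at $z$.*

*(a) For every $M$, $\sup_{|S|\le M}\operatorname{val}(S)<f(z)$. Consequently, if $\liminf|\Omega_i|<\infty$, every bounded sequence of global solutions of the problems $P_{\Omega_i}$ has an infeasible accumulation point.*

*(b) Suppose also that $A$ is finite and nonempty, that $\phi(z,\omega)\le-c_1\operatorname{dist}(\omega,A)^2$ for some $c_1>0$, and that $\nabla\phi(x,\cdot)$ is Lipschitz, uniformly for $x$ near $z$. Then there are $c_2,C_2>0$ such that*

$$\operatorname{val}(S)\le f(z)-c_2e^{-C_2|S|}\quad\text{for all finite } S\subset\Omega .$$

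*Proof.* Let $F\subset\Omega$ be finite. We claim that some $p\in\mathbb R^n$ satisfies

$$\langle\nabla f(z),p\rangle+\langle d,\nabla^2f(z)d\rangle<0,$$

$$\langle\nabla\phi(z,\omega),p\rangle+\langle d,\nabla^2\phi(z,\omega)d\rangle<0\qquad(\omega\in F\cap A).$$

If not, the linear program that minimizes the largest left-hand side has a nonnegative value. A basic optimal solution of its dual is then a $0$-certificate $\mu$ at $z$ with $\langle d,\nabla^2L_\mu(z)d\rangle\ge0$, which is excluded.

Put $y(t)=z+td+\frac12t^2p$. By (12), Taylor's formula, and continuity for $\omega\in F\setminus A$, there are $c,t_0>0$ such that

$$f(y(t))\le f(z)-ct^2,\qquad\phi(y(t),\omega)\le-ct^2\qquad(\omega\in F,\ 0<t\le t_0). \tag{13}$$

(a) We always have $\operatorname{val}(S)\le f(z)$. Suppose that $|S_k|\le M$ and $\operatorname{val}(S_k)\to f(z)$. Include each $S_k$ in an $M$-tuple, and pass to a subsequence of tuples that converges in $\Omega^M$. Let $F$ be the set of entries of the limit. By (13), $y(t_0)$ is feasible for $P_{S_k}$ for all large $k$ in the subsequence. Thus $\operatorname{val}(S_k)\le f(z)-ct_0^2$, a contradiction. The second assertion follows because a point of cost below $f(z)$ is infeasible.

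(b) Take $F=A$, reducing $t_0$ if necessary. Given $\omega$, let $\omega'$ be a nearest point of $A$, at distance $\tau$. Apply the mean value theorem to $\phi(\cdot,\omega)-\phi(\cdot,\omega')$. For a constant $\ell_1$, this gives

$$\phi(y(t),\omega)\le\phi(y(t),\omega')+\phi(z,\omega)+\ell_1\tau t\le-ct^2-c_1\tau^2+\ell_1\tau t .$$

With $Q=\max\{2,\ell_1/c,\ell_1/c_1\}$, the right-hand side can be positive only if $t/Q<\tau<Qt$. For $t_k=t_0Q^{-2k}$, $k=0,\dots,|S|$, these intervals are disjoint. Each point of $S$ therefore excludes at most one of the points $y(t_k)$, and one of them is feasible for $P_S$. Its cost is at most $f(z)-ct_0^2Q^{-4|S|}$. ∎

Suppose that the active gradients at a global solution $z$ are linearly independent and have positive multipliers. Then $L_\mu$ is the same function for every $0$-certificate, and (12) describes the tangent space. Firmness says that $\nabla^2L_\mu(z)$ is positive definite on this space. Theorem 3 applies when it has a negative eigenvalue there. Only the singular positive semidefinite case lies between the two hypotheses.

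**Example.** With $x=(\xi,\zeta)$, consider

$$\min\{\zeta\mid 2\omega\xi-\omega^2-\tfrac12\xi^2-\zeta\le0\ \ (|\omega|\le1),\quad|\xi|\le1,\quad|\zeta|\le2\}, \tag{14}$$

with the four bounds placed in $\Omega_0$. The feasible set is the part of the box on which $\zeta\ge\xi^2/2$, and $\Delta=\{0\}$. At the origin $A=\{0\}$ and $L_\mu=-\xi^2/4$. Both parts of Theorem 3 apply, with $d=(1,0)$. Exact global solutions and exact maximization satisfy Assumption 2. Hence the condition $\bar M_i\to\infty$ cannot be removed from Theorem 1, and no other rule for choosing the sets $\Omega_i$ would allow its removal.

## 5. Accuracy Attainable with a Given Budget

We finally show that the scheme attains the exponential order of Theorem 3(b).

**Definition.** A point $z\in\Delta$ is *nondegenerate* if the data are $C^2$ near $z$ and there are disjoint compact sets $V_1,\dots,V_q\subset\Omega$, $q\ge0$, such that:

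(i) $\phi(z,\cdot)$ is bounded above by a negative constant outside $\bigcup_aV_a$;

(ii) each $g_a(x)=\max_{\omega\in V_a}\phi(x,\omega)$ is $C^2$ near $z$, and $g_a(z)=0$;

(iii) the vectors $\nabla g_a(z)$ are linearly independent, $\nabla f(z)+\sum\lambda_a\nabla g_a(z)=0$ with all $\lambda_a>0$, and the Hessian form of $f+\sum\lambda_ag_a$ at $z$ is nonsingular on the orthogonal complement of these vectors.

Conditions (i) and (ii) follow from the usual local reduction hypotheses [21]. Saddle points are allowed. The Hessian in (iii) includes the curvature caused by the motion of the maximizers, which $\nabla^2L_\mu$ omits. Thus the solution of (14) is nondegenerate but not firm.

For $\omega\in V_a$ put $h_\omega=g_a-\phi(\cdot,\omega)\ge0$. In this section, $C$ denotes positive constants whose value may change from line to line.

**Lemma 2.** *Let $z$ be nondegenerate. There are $r,C>0$ such that, for $x,y\in B(z,r)$ and $\omega\in\bigcup_aV_a$,*

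$$|h_\omega(y)-h_\omega(x)|\le C\big(\sqrt{h_\omega(x)}\,\|y-x\|+\|y-x\|^2\big). \tag{15}$$

*Moreover, $\phi(x,\cdot)\le-1/C$ outside $\bigcup_aV_a$. If $\mu$ is a $\beta$-certificate at $x$ with $\beta\le r$, then each $\nu_a=\sum_{\sigma^k\in V_a}\mu^k$ is at least $1/C$, and*

$$\|x-z\|^2+\sum_a|g_a(x)|+\sum_a\sum_{\sigma^k\in V_a}\mu^kh_{\sigma^k}(x)\le C\big(\psi(x)+\beta\big). \tag{16}$$

*Proof.* On some ball $B(z,2r_0)$, the gradients $\nabla h_\omega$ have a common Lipschitz constant $H$. Enlarge $H$ so that $\|\nabla h_\omega\|\le Hr_0$ there. For $x\in B(z,r_0)$,

$$0\le h_\omega\big(x-\nabla h_\omega(x)/H\big)\le h_\omega(x)-\|\nabla h_\omega(x)\|^2/(2H).$$

Thus $\|\nabla h_\omega(x)\|^2\le2Hh_\omega(x)$, and (15) follows. The bound outside the sets $V_a$ follows from (i) and uniform continuity.

Put $\eta=\psi(x)+\beta$. The total weight of the points $\sigma^k$ outside the sets $V_a$ is at most $C\beta$. The double sum in (16) is at most $\psi(x)+e_\mu(x)\le\eta$. The gradient bound and the Cauchy–Schwarz inequality therefore give

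$$\Big\|\mu^0\nabla f(x)+\sum_a\nu_a\nabla g_a(x)\Big\|\le C\sqrt\eta .$$

By linear independence, $(\mu^0,\nu)$ tends to $(1,\lambda)/(1+\sum\lambda_a)$ as $(x,\beta)\to(z,0)$, uniformly over the certificates. For small $r$, all its components are thus bounded away from zero. Since $\nu_ag_a(x)\ge-\beta$ and $g_a(x)\le\psi(x)$, we get $|g_a(x)|\le C\eta$.

The $C^1$ map

$$(x,\lambda')\mapsto\Big(\nabla f(x)+\sum_a\lambda'_a\nabla g_a(x),\ g_1(x),\dots,g_q(x)\Big)$$

vanishes at $(z,\lambda)$, and by (iii) its Jacobian there is nonsingular. At $(x,\nu/\mu^0)$ its norm is at most $C\sqrt\eta$. The inverse function theorem gives $\|x-z\|\le C\sqrt\eta$. ∎

**Theorem 4.** *Suppose that Assumption 3 holds, and that $\Delta\cap X$ is nonempty and consists of nondegenerate points. There are $c,C>0$, depending only on the problem, $X$ and $\kappa$, such that for every integer $m\ge1$, all but at most $m$ of the iterations with $M_i\ge m$ satisfy*

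$$\psi(x_i)+\operatorname{dist}(x_i,\Delta)^2\le C(e^{-cm}+\beta_i).$$

*With a constant cap $\bar M_i=M$,*

$$\limsup_{i\to\infty}\big(\psi(x_i)+\operatorname{dist}(x_i,\Delta)^2\big)\le Ce^{-cM}.$$

*Proof.* By (16), nondegenerate points are isolated in $\Delta$, so $\Delta\cap X$ is finite. Choose $r$ for which Lemma 2 holds at all its points, and take $\eta\le r$ from Proposition 2(iii) with $Y=X$. Then

$$\operatorname{dist}(x_i,\Delta)^2\le C\big(\psi(x_i)+\beta_i\big).$$

This follows from (16) when $\psi(x_i)+\beta_i\le\eta$, and from the boundedness of $X$ otherwise. By Proposition 2(i), it remains to bound the scores.

Put $\varepsilon_0=\eta/C_0$, and consider a chain whose scores lie in $[\varepsilon,2\varepsilon)$, where $2\varepsilon\le\varepsilon_0$. Each member $j$ satisfies $\psi(x_j)+\beta_j\le2C_0\varepsilon\le\eta$. Hence $x_j\in B(z,r)$ for some $z\in\Delta\cap X$. Since $\phi(x_j,\omega_j)>0$, the point $\omega_j$ belongs to one of the corresponding sets $V_a$. Give $j$ the label $(z,a)$. By (16), the vectors

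$$p_j=\big((x_j-z)/\sqrt\varepsilon,\ g_a(x_j)/\varepsilon\big)\in\mathbb R^{n+1}$$

are bounded independently of $\varepsilon$.

Let $j<i$ have the same label. Then $h_{\omega_j}(x_j)\le\psi(x_j)\le C\varepsilon$ and $\|x_i-x_j\|\le C\sqrt\varepsilon$. From (4) and (15),

$$\varepsilon/2\le g_a(x_j)-g_a(x_i)+h_{\omega_j}(x_i)-h_{\omega_j}(x_j)\le C\varepsilon\|p_i-p_j\| .$$

The vectors with a given label are therefore uniformly separated. There are finitely many labels, so the chain has at most $N_1$ elements, where $N_1\ge1$ is independent of $\varepsilon$.

Summing over dyadic ranges, we see that a chain in $I_{\varepsilon_02^{-k}}$ has at most $N(\varepsilon_0)+kN_1$ elements. For $m\ge N(\varepsilon_0)$, apply Proposition 1 with $N=m$ and $k=\lfloor(m-N(\varepsilon_0))/N_1\rfloor$. All but at most $m$ iterations with $M_i\ge m$ have $s_i<\varepsilon_02^{-k}\le Ce^{-cm}$. Smaller values of $m$ are covered by enlarging $C$, since $s_i\le1$.

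With a constant cap $M$, either $M_i=M$ eventually, or $\sum w_i<\infty$ and $s_i\to0$. The last assertion follows in both cases. ∎

For problem (14), Theorem 3(b) shows that an exact solution of any subproblem with $M$ constraints, the four bounds included, is at distance at least $c_2e^{-C_2M}$ from the feasible set. Together with Theorem 4 and (2), this shows that $\Theta(\log(1/\varepsilon))$ constraints are necessary and sufficient to guarantee a limiting error $\varepsilon$ on that problem.

When the limit is also firm, bounded memory is compatible with a linear rate.

**Theorem 5.** *Suppose that Assumption 3 holds, that $x_i\to z$ where $z$ is firm and nondegenerate, and that $\beta_i=O(\tau^i)$ for some $\tau\in(0,1)$. Then, whatever the caps, $\sup_iM_i<\infty$ and $\psi(x_i)+\|x_i-z\|^2=O(\tau_1^i)$ for some $\tau_1\in(0,1)$.*

*Proof.* Rule (d) never deletes the newest index, so $T_i\cup\{\omega_i\}\subset\Omega_{i+1}$. Hence (8)–(10) hold for consecutive iterates with large $i$, where now $\gamma_i=f(z)-f(x_i)$. Put $t=\|x_{i+1}-x_i\|$ and $E=e_{\mu_i}(x_{i+1})$.

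Suppose that $s_i>0$. Then $\psi(x_i)+\beta_i\le C_0s_i$, and $\omega_i\in V_a$ for some $a$. By (4) and (15),

$$s_i/2\le g_a(x_i)-g_a(x_{i+1})+C(\sqrt{s_i}\,t+t^2).$$

Next write $g_a=\phi(\cdot,\sigma^k)+h_{\sigma^k}$ for the points $\sigma^k\in V_a$ of $\mu_i$, and sum with their weights. By (15), (16) and the Cauchy–Schwarz inequality,

$$\nu_a\big(g_a(x_i)-g_a(x_{i+1})\big)\le\beta_i+E+C(\sqrt{s_i}\,t+t^2).$$

Since $\nu_a\ge1/C$, these two bounds and Young's inequality give $s_i\le C(t^2+E+\beta_i)$. This also holds when $s_i=0$.

By (9), there is now an $a_1\in(0,K_1)$ such that

$$\gamma_{i+1}\le\gamma_i-a_1s_i+C\beta_i. \tag{17}$$

With $\gamma_i\le K_1(s_i+\beta_i)$, this gives $\gamma_{i+1}\le(1-a_1/K_1)\gamma_i+C\beta_i$. Since also $\gamma_i\ge-K_1\beta_i$, the sequence $|\gamma_i|$ tends to zero geometrically. So does $s_i$, by (17), and hence $\sum w_i<\infty$. The remaining assertions follow from (8) and Proposition 2(i). ∎

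## Conclusion

The two lists serve different purposes. The deepest cuts enforce the global convergence property of Gonzaga and Polak under any diverging cap. The latest multiplier support in each region then completes the convergence to firm points, under Assumption 3, with no further growth of the subproblems.

Some questions remain open. The constant $M^*$ is obtained from covering numbers and may be exponential in $n$. Theorem 2 does not cover saddle points. Nor does it cover Lagrangians that are only positive semidefinite on the tangent space, as happens in many linear problems. Finally, the lower bounds concern the unmodified subproblems $P_S$, and do not apply to methods that add proximal terms or confine the solver to a neighborhood.
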